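# COMPARISON OF OCCUPATION TIMES IN SIMULATED ANNEALING, WITH A SHORT PROOF OF THE CRITERION FOR HITTING A GLOBAL MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider simulated annealing on a finite connected graph, with symmetric neighborhoods and an almost monotone cooling schedule $\epsilon(t)$. Connors and Kumar proved, for schedules tending to zero, that a global minimum is hit with probability one from every initial state if and only if $\sum_t\epsilon(t)^{d^*}=+\infty$, where $d^*$ is the depth of the problem.

We give a short, self-contained proof, which does not need $\epsilon(t)\to0$. It rests on one inequality: suitably weighted *occupation times* are comparable throughout a connected component of a sublevel set of the cost. Applied at a minimizer, the inequality gives sufficiency. Applied at a deepest state, it gives necessity. The detailed balance and potential theorems of Connors and Kumar also follow from it.

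## 1 INTRODUCTION

Let $W$ be a real cost function on a finite set $X$, with least value $\underline W$ and set of minimizers $M$. Simulated annealing is the Markov chain $x(t)$ with transition probabilities

$$p_{ij}(t)=c_{ij}\,\epsilon(t)^{[W_j-W_i]^+}\quad(j\ne i),\qquad p_{ii}(t)=1-\sum_{j\ne i}p_{ij}(t),\tag{1}$$

where

$$c_{ij}\ge0,\qquad \sum_{j\ne i}c_{ij}=1,\qquad 0<\epsilon(t)\le1\quad(t=0,1,2,\dots).\tag{2}$$

We write $P_{s,a}$ and $E_{s,a}$ for probability and expectation when the chain is started at time $s$ in state $a$, and $I(\cdot)$ for an indicator.

Fix $s$, $a$, and a stopping time $\tau\ge s$, which may be infinite. For $H\ge W_i$, define the *occupation time of state $i$ at level $H$* by

$$u_i(H):=E_{s,a}\sum_{s\le t<\tau}\epsilon(t)^{H-W_i}\,I(x(t)=i).\tag{3}$$

For $r\ge0$ and $j\ne i$, define the *flow from $i$ to $j$* by

$$F_{ij}(r):=E_{s,a}\sum_{s\le t<\tau}\epsilon(t)^{r}\,I(x(t)=i,\ x(t+1)=j).\tag{4}$$

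These quantities, and the inequalities between them, are understood in $[0,+\infty]$.

Our object is a simple proof of the main theorem of Connors and Kumar [1, Theorem 4.6], which characterizes the schedules that hit $M$ with probability one. We assume, as they do, that the schedule is almost monotone (A1) and that the neighborhood graph is symmetric (A2) and connected.

Lemma 2.1 bounds the flow into a set by the flow out of it. Theorem 3.1 applies this to a set that grows one vertex at a time, and concludes that the $u_i(H)$ are comparable on each component of $\{W\le H\}$. Lemmas 4.2 and 4.3 are two substitutions into that theorem, and they give the criterion, Theorem 4.4. This is the entire proof. The example, remarks and corollaries are not needed for it. They recover the other principal conclusions of [1] about annealing.

### Historical Background

Simulated annealing is due to Kirkpatrick, Gelatt and Vecchi [2], and Geman and Geman [3] proved convergence under sufficiently slow cooling. Hajek [4] identified the depth $d^*$ and found the exact condition for convergence in probability, for monotone schedules tending to zero. That is a stronger conclusion than hitting $M$, and we do not reprove it. Other treatments use multi-step transition estimates (Tsitsiklis [5]), spectral and Sobolev inequalities for reversible chains (Holley and Stroock [6]), or a decomposition into cycles (Catoni [7]).

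The closest work is [1]. It attaches *orders of recurrence* to states and transitions, shows that they balance across cuts, and solves the balance equations by an argument on maximal valleys. Sufficiency then requires the Borel–Cantelli and Kronecker lemmas, and necessity requires an auxiliary reflected chain. The method of orders was developed further by Connors and Kumar [8], Borkar [9], and Niemiro and Pokarowski [10]. Hannig, Chong and Kulkarni [11] give an elementary sample path analysis of the related question of relative frequencies. Our detailed comparison is with [1]; we have not checked the full texts of [8–11].

Two ideas below are borrowed. The weighted count of crossings in Lemma 2.1 is the argument of [1, Theorem 2.2], here with a stopping time. Growing a set along its lowest boundary edge is Prim's rule for minimum spanning trees [12].

The simplification comes from keeping the crossing count as an inequality between numbers. An order of recurrence records only whether a series diverges. The inequality also records when the series is small, uniformly in the starting time and the stopping time. With this information the orders, the valleys, the two limit lemmas and the reflected chain all become unnecessary. We know of no earlier proof along these lines.

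## 2 AN INEQUALITY FOR THE FLOW ACROSS A CUT

The schedule is required to be almost monotone.

**Assumption A1.** *There is a constant $L\ge1$ with $\epsilon(t')\le L\,\epsilon(t)$ whenever $t'\ge t$.*

**Lemma 2.1.** *(Inflow is bounded by outflow). Assume A1. For every $B\subseteq X$ and $r\ge0$,*

$$\sum_{i\in B,\ j\notin B}F_{ji}(r)\ \le\ I(a\notin B)+L^r\sum_{i\in B,\ j\notin B}F_{ij}(r).\tag{5}$$

**Proof:** Give a transition made at time $t$ the weight $\epsilon(t)^r$. On any trajectory, entrances to $B$ alternate with exits from $B$. Match each entrance made before $\tau$ with the last exit preceding it. That exit is also made before $\tau$, and it is matched only once. By A1, the weight of the entrance is at most $L^r$ times the weight of the exit.

Only the first entrance can be unmatched. This happens only if $a\notin B$, and its weight is at most $1$. Sum the weights and take expectations. ∎

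## 3 COMPARISON OF OCCUPATION TIMES IN SIMULATED ANNEALING

**Assumption A2.** *$c_{ij}>0$ if and only if $c_{ji}>0$.*

Let $G$ be the graph on $X$ whose edges are the pairs $\{i,j\}$ with $c_{ij}>0$, and let $c$ be the least positive $c_{ij}$. The *height* of an edge is $h_{ij}:=\max(W_i,W_j)$. By a *component of* $\{W\le H\}$, or of $\{W<H\}$, we mean a connected component of the subgraph induced by that set.

On an edge, Eq. (1) reads $p_{ij}(t)=c_{ij}\epsilon(t)^{h_{ij}-W_i}$. The event $\{t<\tau\}$ is determined by $x(s),\dots,x(t)$, so the Markov property gives

$$F_{ij}(r)=c_{ij}\,u_i(h_{ij}+r).\tag{6}$$

Since $\epsilon(t)\le1$, each $u_i(H)$ is nonincreasing in $H$. Hence, by Eqs. (2) and (6), *if every edge leaving a set $B$ has height at least $h$, then*

$$\sum_{i\in B,\ j\notin B}F_{ij}(r)\ \le\ \sum_{i\in B}u_i(H),\qquad\text{where }H=h+r,\tag{7}$$

*provided $W\le H$ on $B$.*

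**Theorem 3.1.** *(Comparison of occupation times). Assume A1 and A2. Let $K$ be a component of $\{W\le H\}$ and let $b\in K$. For every starting time $s$, initial state $a$ and stopping time $\tau$,*

$$\sum_{i\in K}u_i(H)\ \le\ C(H)\,\bigl[\,u_b(H)+I(a\ne b)\,\bigr],\tag{8}$$

*where $C(H):=(1+L^{H-\underline W}/c)^{|X|-1}$.*

**Proof:** For a set $B$ with $b\in B\subseteq K$, put

$$S(B):=I(a\ne b)+\sum_{i\in B}u_i(H).$$

Suppose $B\ne K$. Among all edges of $G$ leaving $B$, choose one of least height $h$, say $\{l,k\}$ with $l\in B$ and $k\notin B$. Since $K$ is connected, $h\le H$, and so $k\in K$.

Apply Lemma 2.1 with $r=H-h$. By Eq. (6) and A2, the left side of Eq. (5) is at least $F_{kl}(r)=c_{kl}u_k(H)\ge c\,u_k(H)$. Bounding the right side by Eq. (7), we get

$$c\,u_k(H)\ \le\ I(a\notin B)+L^{H-h}\sum_{i\in B}u_i(H)\ \le\ L^{H-\underline W}S(B).$$

Therefore $S(B\cup\{k\})\le(1+L^{H-\underline W}/c)\,S(B)$. Starting from $B=\{b\}$, we reach $B=K$ in at most $|X|-1$ such steps. ∎

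States in different components need not be comparable, as the next example shows.

**Example 3.2.** Take the landscape of [1, Example 3.6]: $X=\{1,2,3\}$, $W_i=i$, $c_{13}=c_{23}=1$, $c_{31}=c_{32}=\frac12$. Let $\epsilon(t)=(t+2)^{-2}$, $s=0$, $a=2$ and $\tau=\infty$. The chain stays at $2$ forever with probability $\prod_t(1-\epsilon(t))=\frac12$. Thus $u_2(2)=+\infty$, whereas $u_1(2)\le\sum_t\epsilon(t)<+\infty$. At level $H=3$ the three states are joined, and since $u_1(3)$ is finite, Theorem 3.1 shows that $u_2(3)$ and $u_3(3)$ are finite too.

We pause to recover Theorems 3.2 and 3.3 of [1]. Take $s=0$, $\tau=\infty$, and any initial distribution, over which we average Eqs. (3), (4) and (8). The sets

$$J_i:=\{r\ge0:u_i(W_i+r)=+\infty\},\qquad J_{ij}:=\{r\ge0:F_{ij}(r)=+\infty\}$$

are initial segments of $[0,\infty)$. The orders of recurrence $\beta_i$ and $\beta_{ij}$ are labels for these segments: $-\infty$ for the empty set, $p$ for $[0,p]$, $p^-$ for $[0,p)$, and $+\infty$ for $[0,\infty)$. State $i$ is called *recurrent* if $J_i$ is nonempty.

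**Corollary 3.3.** *(Detailed balance and potential). Assume A1 and A2. Then $\beta_{ij}=\beta_{ji}$ for all $i\ne j$, and $\beta_i+W_i$ is constant on every connected set of recurrent states.*

**Proof:** If $i$ and $j$ are not neighbors, both flows vanish. If they are neighbors, Theorem 3.1 gives

$$u_i(H)=+\infty\iff u_j(H)=+\infty,\qquad\text{for all }H\ge h_{ij}.$$

By Eq. (6), $J_{ij}=J_{ji}$. Suppose further that both states are recurrent and $W_i\le W_j$. The intervals $W_i+J_i$ and $W_j+J_j$ agree on $[W_j,\infty)$, and the second contains $W_j$. So they have the same right endpoint, and it belongs to both or to neither. ∎

## 4 THE NECESSARY AND SUFFICIENT CONDITION FOR HITTING A GLOBAL MINIMUM

From now on $G$ is connected.

**Definition 4.1.** *(Depth). Let $d(i)$ be the least $d\ge0$ such that some path from $i$ to $M$ lies in $\{W\le W_i+d\}$. The depth of the problem is $d^*:=\max_i d(i)$.*

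The definition in [1] does not impose $d\ge0$. This does not affect the criterion, since $\sum_t\epsilon(t)^d$ diverges for every $d\le0$.

Put $C^*:=C(\max_iW_i+d^*)$, which bounds every constant $C(H)$ used below. In the next two lemmas,

$$\tau:=\inf\{t\ge s:x(t)\in M\}.$$

**Lemma 4.2.** *(Bound for sufficiency). Assume A1 and A2. For all $s$ and $a$,*

$$E_{s,a}\sum_{s\le t<\tau}\epsilon(t)^{d^*}\ \le\ |X|\,C^*.\tag{9}$$

**Proof:** Fix $i\in X$ and let $H=W_i+d^*$. By Definition 4.1, the component of $\{W\le H\}$ containing $i$ contains a minimizer $b$. The chain does not visit $b$ before $\tau$, so $u_b(H)=0$. Theorem 3.1 gives

$$E_{s,a}\sum_{s\le t<\tau}\epsilon(t)^{d^*}I(x(t)=i)=u_i(H)\le C^*.$$

Now sum over $i$. ∎

**Lemma 4.3.** *(Bound for necessity). Assume A1 and A2, and let $a$ be a state with $d(a)=d^*>0$. For all $s$,*

$$P_{s,a}(\tau<\infty)\ \le\ C^*\sum_{t\ge s}\epsilon(t)^{d^*}.\tag{10}$$

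**Proof:** Let $H=W_a+d^*$, and let $Y$ be the component of $\{W<H\}$ containing $a$. Since $d(a)=d^*$, the set $Y$ contains no minimizer. So if $\tau<\infty$, the chain makes a transition out of $Y$ at some time $t<\tau$.

Every edge leaving $Y$ has height at least $H$, and $Y$ lies within one component of $\{W\le H\}$. By Eq. (7) with $r=0$, and Theorem 3.1 with $b=a$,

$$P_{s,a}(\tau<\infty)\le\sum_{i\in Y,\ j\notin Y}F_{ij}(0)\le\sum_{i\in Y}u_i(H)\le C^*u_a(H)\le C^*\sum_{t\ge s}\epsilon(t)^{d^*}.\qquad∎$$

**Theorem 4.4.** *(The Connors–Kumar criterion). Assume A1 and A2, and let $G$ be connected. Then*

$$P_{0,a}\bigl(x(t)\in M\text{ for some }t\bigr)=1\qquad\text{for all }a\in X$$

*if and only if*

$$\sum_t\epsilon(t)^{d^*}=+\infty.\tag{11}$$

*When Eq. (11) holds, $M$ is almost surely visited infinitely often.*

**Proof:** Suppose Eq. (11) holds. The sum in Eq. (9) has finite expectation, but it is infinite on $\{\tau=\infty\}$. Hence $P_{s,a}(\tau<\infty)=1$ for all $s$ and $a$. By the Markov property, $M$ is almost surely visited after every time $s$.

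Suppose the series converges. Then $d^*>0$. Choose $a$ with $d(a)=d^*$, and an even $s$ for which the right side of Eq. (10) is less than $1$. Let $j$ be any neighbor of $a$. Neither $a$ nor $j$ is a minimizer, since otherwise $d(a)=0$. With positive probability, the chain started at $a$ follows $a,j,a,j,\dots,a$ from time $0$ to time $s$. By Lemma 4.3, it then has a positive probability of avoiding $M$ forever. ∎

**Remark 4.5.** *(Other initial states).* When the series converges, $M$ is missed with positive probability from every state that is joined to $a$ by a path avoiding $M$, as in [1, Remark 4.7]. Follow that path to $a$, and alternate between $a$ and $j$ until a large time $s$ of the appropriate parity. Then apply Lemma 4.3.

**Remark 4.6.** *(Bounded perturbations).* As in [1, Remark 2.5], the off-diagonal probabilities in Eq. (1) may be multiplied by factors $g_{ij}(t)\in[\gamma,\gamma^{-1}]$, where $0<\gamma\le1$, provided the transition matrices remain stochastic. Eq. (6) then holds up to these factors. The proofs go through with $\gamma^2c$ in place of $c$ in $C(H)$, and an extra factor $\gamma^{-1}$ on the right of Eqs. (7) and (10).

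Finally, we recover the statement on time averages in [1, Lemma 4.4(ii)]. Only here is the third assumption of [1] needed.

**Assumption A3.** *$\epsilon(t)\to0$ as $t\to\infty$.*

**Corollary 4.7.** *(Time spent at minimizers). Assume A1, A2, A3 and Eq. (11), with $G$ connected. For any initial state, $q(t):=P(x(t)\notin M)$ satisfies*

$$\lim_{N\to\infty}\frac{\sum_{t<N}\epsilon(t)^{d^*}q(t)}{\sum_{t<N}\epsilon(t)^{d^*}}=0,\qquad \limsup_{N\to\infty}\frac1N\sum_{t=1}^NP(x(t)\in M)=1.\tag{12}$$

**Proof:** Take $s=0$ and the constant stopping time $\tau=N$. For $i\notin M$, choose $H$ and $b$ as in Lemma 4.2. Theorem 3.1 gives

$$\sum_{t<N}\epsilon(t)^{d^*}P(x(t)=i)\ \le\ C^*\Bigl[\,1+\sum_{t<N}\epsilon(t)^{d^*+W_i-\underline W}\Bigr].$$

Since $W_i>\underline W$, A3 and Eq. (11) show that the right side is $o\bigl(\sum_{t<N}\epsilon(t)^{d^*}\bigr)$. Summing over $i\notin M$ proves the first limit.

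Let $w(t):=\sup_{t'\ge t}\epsilon(t')^{d^*}$. This sequence is nonincreasing and lies between $\epsilon(t)^{d^*}$ and $L^{d^*}\epsilon(t)^{d^*}$. So the first limit also holds with the weights $w(t)$.

If the second assertion failed, then for some $\eta>0$ the partial sums of $q(t)-\eta$ would be bounded below by a constant $-D$. Summation by parts would give

$$\sum_{t<N}w(t)\,(q(t)-\eta)\ge-D\,w(0).$$

Dividing by $\sum_{t<N}w(t)$, which tends to infinity, we would obtain $-\eta\ge0$, a contradiction. ∎

## 5 REFERENCES

1. Connors, D. P. & Kumar, P. R. (1988). Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing. *Probability in the Engineering and Informational Sciences* 2:157–184. Result numbers refer to the version revised in June 1987.

2. Kirkpatrick, S., Gelatt, C. D., Jr., & Vecchi, M. P. (1983). Optimization by simulated annealing. *Science* 220:671–680.

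3. Geman, S. & Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 6:721–741.

4. Hajek, B. (1988). Cooling schedules for optimal annealing. *Mathematics of Operations Research* 13:311–329.

5. Tsitsiklis, J. N. (1989). Markov chains with rare transitions and simulated annealing. *Mathematics of Operations Research* 14:70–90.

6. Holley, R. & Stroock, D. (1988). Simulated annealing via Sobolev inequalities. *Communications in Mathematical Physics* 115:553–569.

7. Catoni, O. (1992). Rough large deviation estimates for simulated annealing: Application to exponential schedules. *Annals of Probability* 20:1109–1146.

8. Connors, D. P. & Kumar, P. R. (1989). Simulated annealing type Markov chains and their order balance equations. *SIAM Journal on Control and Optimization* 27:1440–1461.

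9. Borkar, V. S. (1992). Pathwise recurrence orders and simulated annealing. *Journal of Applied Probability* 29:472–476.

10. Niemiro, W. & Pokarowski, P. (1995). Tail events of some nonhomogeneous Markov chains. *Annals of Applied Probability* 5:261–293.

11. Hannig, J., Chong, E. K. P., & Kulkarni, S. R. (2006). Relative frequencies of generalized simulated annealing. *Mathematics of Operations Research* 31:199–216.

12. Prim, R. C. (1957). Shortest connection networks and some generalizations. *Bell System Technical Journal* 36:1389–1401.
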